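# Fokker–Planck Control on Star Graphs with Square-Integrable Drift: Existence and Optimality Conditions without Control Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumari, Kenne, Djomegne and Mehra proved that a tracking problem for the Fokker–Planck equation on a star graph has an optimal drift when the controls lie between two bounded functions. We remove these bounds and keep their $L^2$ data and quadratic cost. The drift is then controlled only in $L^2$ of space-time, where the usual energy estimate fails. We call generalized solutions the strong $L^2$ limits of solutions with bounded drift, and we prove that they form a weakly sequentially closed set. Hence every minimizing sequence of bounded controls has a subsequence that converges strongly, together with its states, to a distributional solution attaining the infimum. More generally, an optimal generalized solution exists for every closed convex set of $L^2$ controls that contains a bounded one. The exponent is sharp: for an $L^s$ control cost with $1\le s<2$, existence fails for suitable targets. We also derive the first-order optimality system when the initial density is nonnegative, the terminal target is bounded above, and the constraints are pointwise bounds, possibly infinite, that admit the zero control.

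*Keywords:* bilinear optimal control, Fokker–Planck equation, metric graphs, supercritical drift.

## 1. Introduction

The density of particles diffusing along a network obeys a Fokker–Planck equation on each branch, with continuity and flux balance at the junctions. A natural way to steer this density is to act on the drift and to pay for the action through its squared $L^2$ norm.

For drifts depending on both space and time, the standard analysis relies on pointwise bounds or on a stronger control norm. Under the parabolic scaling $u\mapsto\lambda u(\lambda x,\lambda^2t)$, the critical space-time Lebesgue space in one dimension is $L^3$. An $L^2$ drift is therefore supercritical, and it can concentrate the density at finite cost. We ask whether the quadratic cost alone still yields an optimal control.

### 1.1. Literature review

Our starting point is the work of Kumari, Kenne, Djomegne and Mehra [10]. On a star graph, they prove well-posedness for bounded drifts. Under $L^\infty$ box constraints, they obtain an optimal control [10, Theorem 4.1] and first-order conditions [10, Theorem 4.11].

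In Euclidean domains, a Fokker–Planck control framework was developed in [2]. Space-time controls with enough integrability for well-posedness are treated in [7]. Square-integrable controls are allowed in [3, 4], but they depend on time only. Casas and Wachsmuth [5] dispense with control constraints for semilinear equations, which remain well posed for $L^2$ controls. In mean field games, rough drifts are measured by the weighted energy $\iint\rho u^2$; see [14]. That energy is convex in $(\rho,u\rho)$, whereas $\iint u^2$ is not.

Two further works are close to our state equation. Krylov [9] constructs diffusions in $\mathbb R^d$ with drift in $L^{d+1}$ and passes to the limit along *strongly* convergent drifts. Our bound (3.1) is a graph analogue of the Aleksandrov-type estimates used there. Heydecker [8] studies the Fokker–Planck equation with $L^2$ drift on a torus, in connection with the Kipnis–Marchioro–Presutti process. He records the logarithmic estimate of which (3.2) is a variant, and the $L^2$ bound on the density in one dimension. He also shows that limits of bounded-cost trajectories can become singular measures in dimension one and can jump in dimension two.

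These results do not allow one to pass to the limit in $u\rho$ when both factors converge only weakly in $L^2$. We know of no earlier existence theorem for the unconstrained problem below, even on an interval.

### 1.2. Problem formulation

Let $\mathcal G$ be a star graph with edges $(0,l_i)$, $i=1,\dots,N$, joined at $x=0$. Put $Q_i=(0,l_i)\times(0,T)$ and $Q=\mathcal G\times(0,T)$. The state equation is

$$
\begin{cases}
\partial_t\rho_i-D_i\partial_x^2\rho_i-\partial_x(u_i\rho_i)=0\quad\text{in }Q_i,\\
\sum_i(D_i\partial_x\rho_i+u_i\rho_i)(0,t)=0,\qquad \rho_i(0,t)=\rho_j(0,t),\\
\rho_i(l_i,t)=0,\qquad \rho_i(\cdot,0)=\rho_i^0 .
\end{cases}\tag{1.1}
$$

As in [10], we assume $D_i,\alpha_i>0$, $\rho^0,\rho^T\in L^2(\mathcal G)$ and $\rho^d\in L^2(Q)$. We regard $D$, $\alpha$ and $l$ as edgewise constant functions. The symbols $\int$ and $\iint$ denote integration over $\mathcal G$ and over $Q$.

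Collect the state, its terminal value and the control in a triple
$$z=(\rho,\xi,u)\in\mathcal Y:=L^2(Q)\times L^2(\mathcal G)\times L^2(Q).$$
The cost of [10] is
$$J(z)=\frac12\iint|\rho-\rho^d|^2+\frac12\int|\xi-\rho^T|^2+\frac12\iint\alpha u^2 .$$
For $u\in L^\infty(Q)$, let $G(u)$ be the weak solution of (1.1), and put $Z(u)=(G(u),G(u)(T),u)$.

**Definition 1.1.** The set $\mathcal S$ of *generalized solutions* is the closure of $\{Z(u):u\in L^\infty(Q)\}$ in the **norm** of $\mathcal Y$.

Proposition 3.6 shows that generalized solutions satisfy (1.1) in the very weak sense. They include all finite-energy solutions with $L^2$ drift, and for bounded $u$ the only one is $Z(u)$. Given $\mathcal U_{ad}\subset L^2(Q)$, we study
$$\min\{J(z):z\in\mathcal S_{ad}\},\qquad \mathcal S_{ad}=\{(\rho,\xi,u)\in\mathcal S:u\in\mathcal U_{ad}\}.\tag{1.2}$$
For $L^\infty$ box constraints this is exactly the problem of [10].

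### 1.3. Contribution

- The set $\mathcal S$ is **weakly** sequentially closed (Theorem 3.1).
- Problem (1.2) has a solution for every closed convex $\mathcal U_{ad}\subset L^2(Q)$ containing a bounded function, and its minimizing sequences are strongly precompact (Theorem 4.1). This covers $\mathcal U_{ad}=L^2(Q)$ and extends [10, Theorem 4.1] with no further assumption on the data.
- Local minimizers satisfy the optimality system if $\rho^0\ge0$, $\rho^T$ is bounded above, and the constraints are bounds $-\infty\le u^{\min}\le0\le u^{\max}\le\infty$ (Theorem 4.2).
- For $\rho^0\ne0$ and the control cost $\iint\alpha|u|^s$, $1\le s<\infty$, the unconstrained problem has a solution for all targets if and only if $s\ge2$ (Theorem 5.2).

The central step excludes concentration for sequences of extremals. It is a Pohozaev-type argument, which combines the conservation laws for momentum and for the Hamiltonian. To pass to the limit in these laws we use truncations and cut-off functions of small parabolic capacity, a technique from parabolic equations with measure data; see [13].

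Section 2 fixes notation. Section 3 treats the state equation and Section 4 the control problem. Section 5 proves sharpness, and Section 6 lists what remains open.

## 2. Preliminary results

**Notations.** We write $|\cdot|_s$ and $\|\cdot\|_s$ for the norms of $L^s(\mathcal G)$ and $L^s(Q)$. Derivatives, smoothness and compact support are understood edge by edge. From now on, $k$ and $j$ index sequences. Let
$$\mathbb V=\{\varphi:\ \varphi_i\in H^1(0,l_i),\ \varphi_1(0)=\dots=\varphi_N(0),\ \varphi_i(l_i)=0\},\qquad|\varphi|_{\mathbb V}^2=\int D\varphi_x^2,$$
and $\mathbb W=L^2(0,T;\mathbb V)\cap H^1(0,T;\mathbb V^\star)$.

The operator $A=-D\partial_x^2$ associated with this form is positive and self-adjoint, with compact inverse. Its domain $\mathcal D(A)$ consists of the edgewise $H^2$ functions in $\mathbb V$ with $\sum_iD_i\varphi_i'(0)=0$. We have
$$|A^ae^{-tA}\varphi|_2\le Ct^{-a-1/4}|\varphi|_1\quad(0\le a\le1),\qquad|\partial_xA^{-1}\varphi|_\infty\le C|\varphi|_1.\tag{2.1}$$
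The first bound follows from $|\varphi|_\infty^2\le C|\varphi|_2|\varphi|_{\mathbb V}$, the spectral theorem and duality. The second holds because $|\varphi|_1$ controls both $|A^{-1}\varphi|_{\mathbb V}$ and $|\partial_x^2A^{-1}\varphi|_1$.

By interpolation, $\mathcal D(A^{3/8})\subset H^{3/4}$ and $\mathcal D(A^{7/8})\subset H^{7/4}$ on each edge. Duhamel's formula therefore gives the following fact.

**(R)** If $\varphi_t+A\varphi\in L^\infty(0,T;\mathbb V^\star)$ and $\varphi(0)\in\mathbb V$, then $\varphi$ is continuous on each $\overline Q_i$, with $\|\varphi\|_\infty$ bounded linearly by the data. If $\varphi_t+A\varphi\in L^\infty(0,T;L^2(\mathcal G))$ and $\varphi(0)\in\mathcal D(A)$, the same holds for $\varphi_x$.

Let $u\in L^\infty(Q)$, $\zeta,f\in L^2(Q)$ and $\rho(0),g\in L^2(\mathcal G)$. By Lions' theorem (see [10, Theorem 3.2 and Proposition 4.8]), the problems
$$\langle\rho_t,\varphi\rangle+\int(D\rho_x+u\rho+\zeta)\varphi_x=0\quad\text{for all }\varphi\in\mathbb V,\tag{2.2}$$
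$$-q_t+Aq+uq_x=f,\qquad q(T)=g,\tag{2.3}$$
have unique solutions in $\mathbb W$. For $s<t$ these satisfy
$$\int\rho(s)q(s)=\int\rho(t)q(t)+\int_s^t\!\!\int(f\rho+\zeta q_x).\tag{2.4}$$

The state $G(u)$ corresponds to $\zeta=0$ and $\rho(0)=\rho^0$. The map $G:L^\infty(Q)\to\mathbb W$ is sequentially weak-$\star$ to weak continuous [10, proof of Theorem 4.1]. It is also differentiable, and $G'(u)v$ solves (2.2) with $\zeta=vG(u)$ and zero initial value [10, Proposition 4.5]. By (2.4),
$$\iint f\,G'(u)v+\int g\,(G'(u)v)(T)=-\iint G(u)\,q_x\,v.\tag{2.5}$$

## 3. Existence results

Let $\mathcal X=L^2(Q)\times\mathbb V^\star\times L^2(Q)$, so that $\mathcal Y\subset\mathcal X$. This section is devoted to the following result.

**Theorem 3.1.** *Let $\rho^0\in L^2(\mathcal G)$ and $u_k\in L^\infty(Q)$. If $Z(u_k)\rightharpoonup z$ weakly in $\mathcal X$ and $z\in\mathcal Y$, then $z\in\mathcal S$. In particular, $\mathcal S$ is weakly sequentially closed in $\mathcal Y$.*

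### 3.1. Estimates depending only on the $L^2$ norm of the drift

In the next two lemmas, $u\in L^\infty(Q)$, $\|u\|_2\le R$, and
$$\omega(s,t)=(t-s)^{1/4}+\|u\|_{L^2(\mathcal G\times(s,t))}.$$

**Lemma 3.2.** *Every solution of (2.2) satisfies*
$$\sup_t|\rho(t)|_1+\|\rho\|_2\le C_R\big(|\rho(0)|_1+\|\zeta\|_2\big).\tag{3.1}$$
*If $\zeta=0$, then $|\rho(t)|_1$ is nonincreasing, nonnegativity is preserved, and*
$$\iint\frac{\rho_x^2}{1+\rho^2}\le C\big(|\rho(0)|_1+R^2\big),\tag{3.2}$$
$$|\rho(t)-\rho(s)|_{\mathbb V^\star}\le C\,\omega(s,t)\,|\rho(s)|_1.\tag{3.3}$$
*The same constants work on subintervals of $(0,T)$.*

*Proof.* Let $\beta(v)=\int_0^v\arctan$, so that $|v|-C\le\beta(v)\le\frac\pi2|v|$. Test (2.2) with $\arctan\rho$ and use $|u\rho+\zeta|^2\le(u^2+\zeta^2)(1+\rho^2)$. This gives
$$\frac d{dt}\int\beta(\rho)+\frac12\int\frac{D\rho_x^2}{1+\rho^2}\le C\int(u^2+\zeta^2).$$
Estimate (3.2) follows. So does the $L^1$ part of (3.1), after normalizing $|\rho(0)|_1+\|\zeta\|_2=1$ by linearity. If $\zeta=0$, apply the inequality to $\lambda\rho$, divide by $\lambda$ and let $\lambda\to\infty$. This shows that $|\rho(t)|_1$ is nonincreasing. Testing with $\rho_-$ and using Gronwall's lemma shows that nonnegativity is preserved.

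Now put $\mathsf m=\sup_{t\ge s}|\rho(t)|_1$ and $y(t)=\rho(t)-e^{-(t-s)A}\rho(s)$, so that $|y(t)|_1\le2\mathsf m$. Test the equation for $y$ with $A^{-1}y$ and use (2.1). With space-time norms taken over $(s,t)$,
$$\tfrac12|y(t)|_{\mathbb V^\star}^2+\|y\|_2^2\le C\mathsf m\|u\rho+\zeta\|_1\le C\mathsf m\|u\|_2\big(\|y\|_2+\mathsf m(t-s)^{1/4}\big)+C\mathsf m\|\zeta\|_2 .$$
Hence $|y(t)|_{\mathbb V^\star}+\|y\|_2\le C\mathsf m\,\omega(s,t)+C(\mathsf m\|\zeta\|_2)^{1/2}$, which completes (3.1). It also gives (3.3), because (2.1) implies $|e^{-\tau A}\varphi-\varphi|_{\mathbb V^\star}\le C\tau^{1/4}|\varphi|_1$. ∎

**Lemma 3.3.** *Whenever the right-hand sides are finite, the solution of (2.3) satisfies*
$$\|q_\pm\|_\infty\le|g_\pm|_\infty+C_R\|f\|_2,\qquad\|q_x\|_2\le C_R\big(|g|_\infty+\|f\|_2\big),\tag{3.4}$$
$$|q(s)-q(t)|_\infty\le C\,\omega(s,t)\,|q(t)|_{\mathbb V}+(t-s)\|f\|_\infty\qquad(s<t).\tag{3.5}$$

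*Proof.* Use (2.4) with $\zeta=0$ and an arbitrary $\rho(s)\ge0$ of unit mass. For $t=T$, Lemma 3.2 gives the bounds on $q_\pm$. The same identity, written as
$$\int\rho(s)\big(q(s)-q(t)\big)=\int\big(\rho(t)-\rho(s)\big)q(t)+\int_s^t\!\!\int f\rho,$$
gives (3.5). Finally, testing (2.3) with $q$ yields $\iint Dq_x^2\le\frac12|g|_2^2+\|q\|_\infty(\|f\|_1+R\|q_x\|_2)$. ∎

**Lemma 3.4.** *(i) Let $(u_k)\subset L^\infty(Q)$ be bounded in $L^2(Q)$, and let $\rho_k=G(u_k)$. Along a subsequence, $\rho_k\rightharpoonup\rho$ in $L^2(Q)$, $\operatorname{arsinh}\rho_k\rightharpoonup\operatorname{arsinh}\rho$ in $L^2(0,T;\mathbb V)$, and $|\rho_k(t)-\rho(t)|_\infty\to0$ for a.e. $t$. If $(u_k)$ converges strongly in $L^2(Q)$, so does this subsequence of states.*

*(ii) Let $q_k\in\mathbb W$, with $q_k(T)$ bounded in $L^1(\mathcal G)$ and $-\partial_tq_k+Aq_k$ bounded in $L^1(Q)$. Then $(q_k)$ is precompact in $L^1(0,T;\mathbb V)$.*

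*Proof.* We use [15, Corollary 4]. It states that if $X\subset\subset B\subset Y$ and $1\le s<\infty$, then a family bounded in $L^s(0,T;X)$, with time derivatives bounded in $L^1(0,T;Y)$, is precompact in $L^s(0,T;B)$.

(i) By (3.2), $w_k=\operatorname{arsinh}\rho_k$ is bounded in $L^2(0,T;\mathbb V)$. Testing (2.2) with $\varphi(1+\rho_k^2)^{-1/2}$ bounds $\partial_tw_k$ in $L^1(0,T;\mathbb V^\star)$. Thus $(w_k)$ is precompact in $L^2(0,T;L^\infty(\mathcal G))$. Together with (3.1), this gives the first three assertions.

Testing the equation for $\rho_k-\rho_j$ with $A^{-1}(\rho_k-\rho_j)$ gives
$$\|\rho_k-\rho_j\|_2^2\le C\int_0^T|\rho_k-\rho_j|_1\,|u_k\rho_k-u_j\rho_j|_1\,dt.$$
The first factor is bounded and tends to zero a.e. The second is uniformly integrable in $t$ when $(u_k)$ converges strongly. So $(\rho_k)$ is Cauchy in $L^2(Q)$.

(ii) Duhamel's formula and (2.1) bound $q_k$ in $L^1(0,T;\mathcal D(A^{5/8}))$. The equation then bounds $\partial_tq_k$ in $L^1(0,T;\mathbb V^\star)$. ∎

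### 3.2. Extremals do not concentrate

For $M,n>0$ define
$$L_M(v)=\tfrac12v^2-\tfrac14(|v|-M)_+^2,\qquad\ell_{M,n}(\sigma)=\max_{|v|\le n}\big(v\sigma-L_M(v)\big).$$
Then $L_M''\ge\frac12$ and
$$\tfrac14v^2\le L_M(v)\le3L_M(v)-vL_M'(v)\le\tfrac32v^2.\tag{3.6}$$
The maximum defining $\ell_{M,n}$ is attained exactly at $v=\ell_{M,n}'(\sigma)$. The function $\ell_{M,n}'$ is 2-Lipschitz and equals $\sigma$ for $|\sigma|\le\min(M,n)$. Also $0\le\ell_{M,n}(\sigma)\le\sigma^2$. Put
$$\mathcal E=C_c^\infty(Q)\times\mathcal D(A)\times C_c^\infty(Q).$$

**Proposition 3.5.** *Let $\rho^0\in\mathbb V$ and $M_k,n_k\to\infty$, and write $L_k=L_{M_k}$, $\ell_k=\ell_{M_k,n_k}$. Let $(f_k,g_k,b_k)$ be bounded in a finite-dimensional subspace of $\mathcal E$, and let $(u_k)\subset L^\infty(Q)$ be bounded in $L^2(Q)$. Let $\rho_k=G(u_k)$, let $q_k$ solve (2.3) with data $(u_k,f_k,g_k)$, and put $\sigma_k=\rho_k\partial_xq_k+b_k$. Assume that*
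$$u_k=\ell_k'(\sigma_k),\qquad\iint\Delta_k\to0,\quad\text{where }\Delta_k=u_k\big(\sigma_k-L_k'(u_k)\big).\tag{3.7}$$
*Then a subsequence of $(u_k)$ converges strongly in $L^2(Q)$.*

*Proof.* We omit the index $k$ when possible. Put
$$p=q_x,\qquad m=\rho p,\qquad h=D\rho_xp+\ell(\sigma),\qquad S=2D\rho_xp+2um-\ell(\sigma).$$
Since $u$ is the maximizer, $\ell(\sigma)=u\sigma-L(u)$ and $\Delta\ge0$. Therefore
$$S-2h=3L(u)-uL'(u)-\Delta-2ub.\tag{3.8}$$
We shall pass to the limit in $\iint h$ and in $\iint S$, and conclude from (3.6) and (3.8). The proof has seven steps.

**Step 1. Regularity for fixed $k$.** In this step only, constants may depend on $k$.

Since $g\in\mathbb V$ and $f-up\in L^2(Q)$, we have $q_t\in L^2(Q)$ and $q\in L^2(0,T;\mathcal D(A))\cap C([0,T];\mathbb V)$. By (R), both $\rho$ and $p$ are continuous on each $\overline Q_i$. We claim that
$$\rho,\ q\in H^1_{\rm loc}(0,T;\mathbb V).\tag{3.9}$$

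Let $\dot\rho,\dot q$ be difference quotients in time. They are bounded in $L^2(\mathbb V^\star)$ and in $L^2(L^2)$, respectively. As $u=\ell'(\rho p+b)$, the difference quotients of $u\rho$ and $f-up$ are bounded pointwise by $C(1+|\dot\rho|+|\dot q_x|)$.

Take $\phi\in C_c^\infty(0,T)$ with $0\le\phi\le1$. Let $X$ and $Y$ be the norms of $\phi\dot\rho$ and $\phi\dot q$ in $L^2(0,T;\mathbb V)$. By duality, $\iint\phi\dot\rho^2\le CX$. Testing the differenced equations with $\phi^2\dot q$ and $\phi^2\dot\rho$ gives
$$Y^2\le C(1+X+Y),\qquad X^2\le C(1+X^{1/2}+Y)X .$$
So $X$ and $Y$ are bounded independently of the step size, which proves (3.9).

**Step 2. Limits, and the Hamiltonian.** By Lemmas 3.2 and 3.3, $q_k$ is bounded in $L^\infty(Q)$, while $\rho_k$ and $p_k$ are bounded in $L^2(Q)$. Pass to a subsequence along which $(f_k,g_k,b_k)\to(\bar f,\bar g,\bar b)$ and Lemma 3.4(i) holds with limit $\bar\rho$. By Lemma 3.4(ii) we may also assume that
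$$q_k(t)\to\bar q(t)\ \text{in }\mathbb V\text{ for a.e. }t,\qquad p_k\to\bar p:=\bar q_x\ \text{a.e. in }Q.$$

Put $\bar m=\bar\rho\bar p$ and $\bar u=\bar m+\bar b$. Then $\sigma_k\to\bar u$ a.e., hence $u_k\to\bar u$ a.e. and weakly in $L^2(Q)$. In particular $\bar p,\bar m\in L^2(Q)$.

Write $w=\operatorname{arsinh}\rho$ and $\hat m=(1+\rho^2)^{1/2}p$, so that $\rho_xp=w_x\hat m$. The limit $\hat m_\infty=(1+\bar\rho^2)^{1/2}\bar p$ belongs to $L^2(Q)$. Consequently
$$\bar h=D\bar\rho_x\bar p+\tfrac12\bar u^2,\qquad\bar S=2D\bar\rho_x\bar p+2\bar u\bar m-\tfrac12\bar u^2$$
are integrable on $Q$.

Let $H(t)=\int(h-f\rho)$. By (3.9) we may test the state equation with $q_t$ and the adjoint equation with $\rho_t$. This gives
$$H'=\underbrace{\int(D\rho_x+u\rho)q_{xt}}_{-\int\rho_tq_t}+\underbrace{\int\big(Dp\rho_{xt}+(up-f)\rho_t\big)}_{\int q_t\rho_t}+\int(ub_t-\rho f_t).$$
Thus $H_k'$ is bounded in $L^2(0,T)$. For each $k$ there is a time at which $|w_k|_{\mathbb V}+|p_k|_2\le C$. At that time $|\rho_k|_{\mathbb V}\le C$, so $|H_k|\le C$. By Arzelà–Ascoli, $H_k$ converges uniformly along a subsequence. Hence $\int h_k(t)$ is uniformly bounded and converges for a.e. $t$.

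We identify its limit. By Fatou's lemma, for a.e. $t$ there is a further subsequence, depending on $t$, along which $|w_k(t)|_{\mathbb V}$ is bounded. Along it, $\rho_k(t)\rightharpoonup\bar\rho(t)$ in $\mathbb V$, while $p_k(t)$ and $\sigma_k(t)$ converge strongly in $L^2(\mathcal G)$. The limit is therefore $\int\bar h(t)$, and
$$\iint h_k\to\iint\bar h,\qquad\sup_{k,t}\Big|\int_0^t\!\!\int S_k\Big|<\infty.\tag{3.10}$$
The second assertion uses (3.6)–(3.8).

**Step 3. The momentum identity.** We identify a function of $y\in(0,1)$ with a function on $\mathcal G$ through $y=x/l_i$. For $F$ on $\mathcal G$ put
$$[F](y)=\sum_il_iF_i(l_iy),\qquad[F]^\circ=[F]-\int_0^1[F]\,dy .$$
Then $\int_0^1\psi[F]\,dy=\int\psi F$.

Let $\psi\in H^1(0,1)$ have mean zero, and set $\chi_i(x)=l_i\int_0^{x/l_i}\psi$. This function vanishes at both ends of each edge. Using $q_t=-Dp_x+up-f$ and $um_x=\ell(\sigma)_x-ub_x$, we obtain
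$$
\begin{aligned}
\frac d{dt}\int\chi m&=-\int(D\rho_x+u\rho)(\chi p)_x-\int q_t(\chi\rho)_x\\
&=-\int\chi_x(S-Dm_x)+\int\chi(ub_x-\rho f_x).
\end{aligned}
$$
Moreover $\int\chi_xDm_x=-\int\chi_{xx}Dm$. The boundary terms vanish because $m_i(l_i)=0$, $\chi_i'(0)=\psi(0)$ for all $i$, and $\sum_iD_im_i(0)=\rho(0)\sum_iD_ip_i(0)=0$.

On each edge let $P=\int_0^xm$ and $E=\int_0^x(ub_x-\rho f_x)$. On $Q'=(0,1)\times(0,T)$ define
$$\Phi=[P]^\circ+\int_0^t\!\!\int S,\qquad a=[Dm/l].$$
After an integration by parts, the identity above becomes
$$\int_0^1\psi\,\Phi_t\,dy=\int_0^1\Big(\psi\big([S]+[E]^\circ\big)+\psi_ya\Big)dy.\tag{3.11}$$
By the definition of $\Phi$, (3.11) also holds for $\psi=1$. So it holds for all $\psi\in H^1(0,1)$ and a.e. $t$.

Uniformly in $k$, we have
$$\|\Phi\|_{L^1(Q')}+\|[E]^\circ\|_{L^2(Q')}+\sup_y\big(|\Phi(y,0)|+|\Phi(y,T)|\big)\le C,\qquad|\Phi_y|+|a|\le C\,[\,|m|\,].\tag{3.12}$$
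Here we used (3.10) and $\|m\|_1\le C$. At the final time, $|P(T)|\le|\rho(T)|_1|g_x|_\infty$. At the initial time, integration by parts gives $|P(0)|\le C|\rho^0|_{\mathbb V}\|q\|_\infty$.

**Step 4. A function that detects large values of $\rho$ and $p$.** Let $\kappa=y^2(3-2y)$. It vanishes only at the junction, its derivative vanishes at both ends of each edge, and $|\kappa_x|\le C\sqrt\kappa$. Let $\beta$ be as in Lemma 3.2. Since $q_t$ vanishes at the outer vertices,
$$
\begin{aligned}
\frac d{dt}\int\kappa\beta(p)&=-\int q_t\big(\kappa\beta'(p)\big)_x\\
&=\int\frac{D\kappa p_x^2}{1+p^2}-\int D\kappa_{xx}\beta(p)-\int(up-f)\Big(\kappa_x\beta'(p)+\frac{\kappa p_x}{1+p^2}\Big)\\
&\ge\frac12\int\frac{D\kappa p_x^2}{1+p^2}-C\int(1+u^2+p^2).
\end{aligned}
$$
Integrating up to $T$, where $p=g_x$, gives
$$\sup_t\int\kappa|p|+\iint\frac{\kappa p_x^2}{1+p^2}\le C.\tag{3.13}$$

Let $\gamma(v)=\log(1+v^2)$ and $\Gamma=[\gamma(\rho)+\kappa\gamma(p)]\ge0$. For $\psi\in H^1(0,1)$,
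$$\int_0^1\psi\,\Gamma_t\,dy=-\int(D\rho_x+u\rho)\big(\psi\gamma'(\rho)\big)_x-\int q_t\big(\psi\kappa\gamma'(p)\big)_x .$$
By (3.2) and (3.13), the functions $(D\rho_x+u\rho)(1+\rho^2)^{-1/2}$ and $\sqrt\kappa\,q_t(1+p^2)^{-1/2}$ are bounded in $L^2(Q)$. Also
$$\gamma(v)\le2|v|,\qquad|\gamma'(v)|\le2(1+v^2)^{-1/2},\qquad|\gamma''(v)|\le2(1+v^2)^{-1}.$$
Hence, for functions $\psi(y,t)$,
$$\sup_t\int_0^1\Gamma\,dy+\|\Gamma_y\|_2\le C,\qquad\int_0^T\Big|\int_0^1\psi\,\Gamma_t\,dy\Big|\,dt\le C\big(\|\psi\|_\infty+\|\psi_y\|_2\big).\tag{3.14}$$

**Step 5. The times at which $p_k^2$ can concentrate.** The function $\Gamma$ gives no information on $p$ at the junction, so a separate argument is needed there. Along a subsequence, as measures on $[0,T]$,
$$|q_k-\bar q|_{\mathbb V}^2\,dt\overset{\star}{\rightharpoonup}\nu,\qquad\big(1+|u_k|_2^2+|p_k|_2^2\big)dt\overset{\star}{\rightharpoonup}\mu .$$
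We claim that $\nu$ is carried by a set $\Sigma$ of zero Hausdorff measure $\mathcal H^{1/2}$.

Write $I_r=[t_0-r^2,t_0+r^2]$. By the density theorems [1, Theorem 2.56] and [6, §2.4.3], there is a Borel set $\Sigma\supset\{0,T\}$ with $\mathcal H^{1/2}(\Sigma)=0$ such that, for $t_0\notin\Sigma$,
$$\mu(I_r)=O(r),\qquad\int_{I_r}|\bar q|_{\mathbb V}^2\,dt=o(r)\qquad(r\to0).$$
Fix such a $t_0$. Choose $t_1\in(t_0,t_0+r^2)$ with $q_k(t_1)\to\bar q(t_1)$ in $\mathbb V$ and $|\bar q(t_1)|_{\mathbb V}^2=o(1/r)$. By (3.5),
$$\limsup_k\sup_{t_0-r^2<s<t_1}|q_k(s)-\bar q(t_1)|_\infty\le C\big(r^{1/2}+\mu(I_r)^{1/2}\big)\,o(r^{-1/2})+Cr^2=o(1).$$
Thus, for every $\delta>0$, the point $t_0$ has an open neighbourhood $I$ such that $|q_k-q_j|\le\delta$ on $\mathcal G\times I$ for all large $k,j$.

Take $0\le\phi\in C_c^\infty(I)$ and test the equation for $q_k-q_j$ with $\phi(q_k-q_j)$. With $F_k=f_k-u_kp_k$,
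$$\int_0^T\phi\,|q_k-q_j|_{\mathbb V}^2\,dt\le\frac12\iint|\phi'|(q_k-q_j)^2+\delta\iint\phi\big(|F_k|+|F_j|\big).$$
Let $j\to\infty$ and then $k\to\infty$. Since $q_k\to\bar q$ in $L^2(Q)$, we get $\nu\le C\delta\mu$ on $I$, with $C$ independent of $t_0$ and $\delta$. These neighbourhoods cover $[0,T]\setminus\Sigma$ and $\delta$ is arbitrary. Hence $\nu([0,T]\setminus\Sigma)=0$.

**Step 6. Convergence of $\iint S_k$.** Fix $\theta\in C_c^\infty(-2,2)$ with $0\le\theta\le1$ and $\theta=1$ on $[-1,1]$. Let $\Lambda$ be large and put $K=\exp(\Lambda^2/\min_il_i)$. Below, $C$ is independent of $k$ and $\Lambda$.

*Removing the exceptional times near the junction.* Choose a nonempty compact set $\Sigma'\subset\Sigma$ with $\nu([0,T]\setminus\Sigma')\le(K\Lambda)^{-2}$. Cover it by finitely many intervals $(t_j-r_j^2,t_j+r_j^2)$ with $\sum_jr_j\le\Lambda^{-4}$, and call their union $O$. The Lipschitz function
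$$\eta(y,t)=\min_j\Big(1-\theta(y/r_j)\,\theta\big((t-t_j)/r_j^2\big)\Big)$$
satisfies
$$\|\eta_y\|_2^2+\|\eta_t\|_1+\sup_t|\{y:\eta(y,t)<1\}|\le C\Lambda^{-4}.\tag{3.15}$$

*Convergence on the remaining set.* Let $\Omega_k=\{\Gamma_k\le2\Lambda^2,\ \eta>0\}$. On this set $(1+\rho_k^2)^{1/2}\le K$. Each point of $\Omega_k$ satisfies $y\ge\min_jr_j$ or $t\notin O$. On the first part, $p_k$ is bounded uniformly in $k$, so dominated convergence applies. On the second part we use the measure $\nu$, noting that $[0,T]\setminus O$ is closed. Together these give
$$\limsup_k\|1_{\Omega_k}(p_k-\bar p)\|_2\le C/(K\Lambda).$$

Write $m_k-\bar m=\rho_k(p_k-\bar p)+(\rho_k-\bar\rho)\bar p$. On $\Omega_k$ the last term is dominated by $K|\bar p|+|\bar m|$, and it tends to zero a.e. The same decomposition applies to $\hat m_k$. Using also the properties of $\ell_k$, we obtain, for all large $k$,
$$\big\|1_{\Omega_k}\big(|m_k-\bar m|+|\hat m_k-\hat m_\infty|+|u_k-\bar u|\big)\big\|_2+\big\|1_{\Omega_k}\big(\ell_k(\sigma_k)-\tfrac12\bar u^2\big)\big\|_1\le\frac C\Lambda.\tag{3.16}$$
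In particular, by (3.12),
$$\|1_{\Omega_k}\Phi_y\|_2+\|1_{\Omega_k}a\|_2\le C.\tag{3.17}$$

*The truncated momentum identity.* Put $B(v)=\int_0^v\theta(s/\Lambda)\,ds$, so that $|B|\le2\Lambda$. Define
$$\Theta=\theta(\Gamma/\Lambda^2),\qquad\psi=B'(\Phi)\Theta\eta,\qquad\psi^*=\Lambda^{-2}B(\Phi)\theta'(\Gamma/\Lambda^2)\eta .$$
Both $\psi$ and $\psi^*$ vanish outside $\Omega_k$, and $0\le\psi\le1$. From (3.12), (3.14), (3.15) and (3.17),
$$|\{\psi\ne1\}|+\|\psi_y\|_2+\|\psi^*\|_\infty+\|\psi^*_y\|_2\le C/\Lambda.\tag{3.18}$$

By Step 1, $\Phi$ and $\Gamma$ are continuous on $\overline{Q'}$ and belong to $H^1((0,1)\times(\varepsilon,T-\varepsilon))$ for each $\varepsilon>0$. Apply the chain rule and (3.11) there, and let $\varepsilon\to0$. This gives
$$\Big[\int_0^1B(\Phi)\Theta\eta\,dy\Big]_{t=0}^{t=T}=\iint\psi S+\int_0^T\!\!\int_0^1\Big(\psi[E]^\circ+\psi_ya+\psi^*\Gamma_t+B(\Phi)\Theta\eta_t\Big)dy\,dt .$$

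Consider the left side. At $t=0$ and $t=T$ the function $\Phi$ is bounded by (3.12), so $B(\Phi)=\Phi$ once $\Lambda$ is large. Also $\int_0^1(1-\Theta\eta)\,dy\le C\Lambda^{-2}$ at every time. The left side therefore equals $\iint S+O(\Lambda^{-2})$.

On the right, $[E]^\circ$ has mean zero in $y$. Its term equals the integral of $(\psi-1)[E]^\circ$, which is $O(\Lambda^{-1/2})$. The last three terms are $O(\Lambda^{-1})$ by (3.14), (3.15), (3.17) and (3.18). Thus, for large $k$,
$$\Big|\iint S_k-\iint\psi_kS_k\Big|\le C\Lambda^{-1/2}.\tag{3.19}$$

By (3.16) and the first bound in (3.18), the quantities
$$\|\psi_k\hat m_k-\hat m_\infty\|_2\quad\text{and}\quad\big\|\psi_k\big(2u_km_k-\ell_k(\sigma_k)\big)-\big(2\bar u\bar m-\tfrac12\bar u^2\big)\big\|_1$$
have upper limits in $k$ that tend to zero as $\Lambda\to\infty$. Moreover $\partial_xw_k\rightharpoonup\partial_x\operatorname{arsinh}\bar\rho$ in $L^2(Q)$. Since $S=2Dw_x\hat m+2um-\ell(\sigma)$, letting $k\to\infty$ and then $\Lambda\to\infty$ in (3.19) yields
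$$\iint S_k\to\iint\bar S.\tag{3.20}$$

**Step 7. Conclusion.** By (3.7), (3.8), (3.10) and (3.20),
$$\iint\big(3L_k(u_k)-u_kL_k'(u_k)\big)\to\iint\big(\bar S-2\bar h+2\bar u\bar b\big)=\frac12\iint\bar u^2 .$$
The integrands on the left are nonnegative and converge a.e. to $\bar u^2/2$. By Scheffé's lemma they converge in $L^1(Q)$. By (3.6), $(u_k^2)$ is then uniformly integrable, and Vitali's theorem gives $u_k\to\bar u$ in $L^2(Q)$. ∎

### 3.3. Proof of Theorem 3.1

Write $z=(\rho,\xi,u)$. We select a cheapest sequence converging weakly to $z$, show that its controls converge strongly, and then correct its terminal values.

**Step 1. A cheapest sequence.** Choose $e_1,e_2,\ldots\in\mathcal E$ with dense span in $\mathcal X^\star=L^2(Q)\times\mathbb V\times L^2(Q)$. For $v\in L^\infty(Q)$ put
$$\Psi_j(v)=j\sum_{i\le j}\langle Z(v)-z,e_i\rangle^2,\qquad I_j(v)=\tfrac12\|v\|_2^2+\Psi_j(v),\qquad c_j=\inf I_j .$$
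The numbers $c_j$ increase to some $c\le\liminf_k\frac12\|u_k\|_2^2<\infty$.

Pick $v_k\in L^\infty(Q)$ with $I_k(v_k)\le c+1/k$. By (3.1), $Z$ maps $L^2$-bounded sets to bounded subsets of $\mathcal X$. Therefore
$$Z(v_k)\rightharpoonup z\ \text{in }\mathcal X,\qquad\limsup_kI_j(v_k)\le c\quad\text{for every }j.$$
By (2.5),
$$\Psi_j'(v)\tilde v=-\iint\big(G(v)q_x+b\big)\tilde v,\qquad(f,g,-b)=2j\sum_{i\le j}\langle Z(v)-z,e_i\rangle e_i,\tag{3.21}$$
where $q$ solves (2.3) with data $(v,f,g)$. For fixed $j$ and bounded $\|v\|_2$, the triples $(f,g,b)$ stay bounded in a finite-dimensional subspace of $\mathcal E$.

**Step 2. The sequence $(v_k^2)$ is uniformly integrable.** Suppose not. Then
$$16\delta:=\lim_{M\to\infty}\limsup_k\iint(|v_k|-M)_+^2>0 .$$
Fix $j$ with $c_j\ge c-\delta$. Let $\tilde\Psi$ be the functional $\Psi_j$ with the initial value $\rho^0$ replaced by some $\tilde\rho^0\in\mathbb V$. By (3.1), we can take $|\tilde\rho^0-\rho^0|_1$ so small that $|\tilde\Psi(v)-\Psi_j(v)|\le\delta$ whenever $\|v\|_2^2\le4(c+1)$.

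For $M\in\mathbb N$ consider
$$I^M(v)=\iint L_M(v)+\tilde\Psi(v),$$
a functional that rewards large values of the control. Evaluating it along $(v_k)$ gives $\inf I^M\le c-3\delta$.

For $\varepsilon>0$, the functional $I^M(v)+\varepsilon\|v\|_\infty$ has a minimizer in $L^\infty(Q)$ by weak-$\star$ compactness. Choose $\varepsilon=\varepsilon_M$ so small that the minimum is at most $\inf I^M+1/M$. Call the minimizer $u^M$, and put $n_M=\|u^M\|_\infty$. Then $\varepsilon_Mn_M\le1/M$, and $\|u^M\|_2^2\le4(c+1)$ by (3.6). Consequently
$$c-2\delta-\frac14\iint(|u^M|-M)_+^2\le I^M(u^M)\le c-3\delta+\frac1M .$$
It follows that
$$\liminf_{M\to\infty}\iint(|u^M|-M)_+^2\ge4\delta,\tag{3.22}$$
and in particular $n_M\to\infty$.

Let $-\sigma^M$ be the gradient of $\tilde\Psi$ at $u^M$, given by (3.21) for the initial value $\tilde\rho^0$. The control $u^M$ minimizes $I^M$ on $\{|v|\le n_M\}$. The resulting variational inequality says that $u^M=\ell_{M,n_M}'(\sigma^M)$. Differentiating the penalized functional along $s\mapsto su^M$ at $s=1$ gives
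$$\iint u^M\big(\sigma^M-L_M'(u^M)\big)=\varepsilon_Mn_M\to0 .$$
By Proposition 3.5, a subsequence of $(u^M)$ converges in $L^2(Q)$. This contradicts (3.22).

**Step 3. Strong convergence of the controls.** Fix $j$ and let $n_k=k+\|v_k\|_\infty$. Let $y_k$ minimize $I_j(v)+\frac12\|v-v_k\|_2^2$ on $\{|v|\le n_k\}$. Comparison with $v_k$ gives $\limsup_k\|y_k-v_k\|_2^2\le2(c-c_j)$.

Let $-\sigma_k$ be the gradient of $\Psi_j$ at $y_k$. The optimality condition reads $y_k=\operatorname{Proj}_{[-n_k,n_k]}(\sigma_k+v_k-y_k)$. Hence
$$\limsup_k\big\|v_k-\operatorname{Proj}_{[-n_k,n_k]}\sigma_k\big\|_2\le2\sqrt{2(c-c_j)} .$$

By (3.21) and Lemmas 3.3 and 3.4, every subsequence of $(\operatorname{Proj}_{[-n_k,n_k]}\sigma_k)$ has a further subsequence converging a.e. to a finite limit. Since $c_j\to c$, the sequence $(v_k)$ is totally bounded, hence precompact, for the complete metric of convergence in measure. By Step 2 it is precompact in $L^2(Q)$. With Lemma 3.4(i), we conclude that
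$$v_k\to u\ \text{ and }\ \rho_k:=G(v_k)\to\rho\ \text{ in }L^2(Q),\qquad\rho_k(T)\rightharpoonup\xi\ \text{in }\mathbb V^\star.\tag{3.23}$$

**Step 4. Strong convergence of the terminal values.** We run each trajectory slightly faster and then let it diffuse freely. Let $0<\tau<T/2$ and $\lambda=T/(T-\tau)$. On $(0,T-\tau)$ put $\tilde\rho(t)=\rho_k(\lambda t)$ and $\tilde v(t)=\lambda v_k(\lambda t)$, and define
$$v_k^\tau=\tilde v+(\lambda-1)D\frac{\tilde\rho\,\tilde\rho_x}{1+\tilde\rho^2}1_{\{|\tilde\rho_x|\le n\}},\qquad\zeta=(\lambda-1)D\tilde\rho_x\Big(1-\frac{\tilde\rho^2}{1+\tilde\rho^2}1_{\{|\tilde\rho_x|\le n\}}\Big).$$
Then $v_k^\tau$ is bounded, and $\tilde\rho$ solves (2.2) with drift $v_k^\tau$ and additional flux $\zeta$.

For $n=n(k)$ large, (3.2) gives $\|v_k^\tau-\tilde v\|_2+\|\zeta\|_2\le C\tau$, with $C$ independent of $k$ and $\tau$. Extend $v_k^\tau$ by zero to $(0,T)$. By (3.1), on $(0,T-\tau)$ the difference $G(v_k^\tau)-\tilde\rho$ is $O(\tau)$ both in $L^2(L^2)$ and in $C(L^1)$. On the remaining interval, (2.1) gives
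$$\|G(v_k^\tau)\|_{L^2(\mathcal G\times(T-\tau,T))}\le C\tau^{1/4},\qquad\big|G(v_k^\tau)(T)-e^{-\tau A}\rho_k(T)\big|_2\le C\tau^{3/4}.$$

The operator $e^{-\tau A}:\mathbb V^\star\to L^2(\mathcal G)$ is compact, and $e^{-\tau A}\xi\to\xi$ in $L^2(\mathcal G)$ as $\tau\to0$. By (3.23) and the continuity of dilations in $L^2$,
$$\lim_{\tau\to0}\limsup_k\|Z(v_k^\tau)-z\|_{\mathcal Y}=0 .$$
Hence $z\in\mathcal S$.

Finally, suppose $z_k\in\mathcal S$ and $z_k\rightharpoonup z$ in $\mathcal Y$. Choose bounded controls $u_k$ with $\|Z(u_k)-z_k\|_{\mathcal Y}\le1/k$ and apply what was just proved. ∎

### 3.4. Relation with other notions of solution

**Proposition 3.6.** *(i) Every $(\rho,\xi,u)\in\mathcal S$ satisfies*
$$\int\xi\varphi(T)-\int\rho^0\varphi(0)=\iint\rho\,(\varphi_t+D\varphi_{xx}-u\varphi_x)\qquad\text{for all }\varphi\in C^1([0,T];\mathcal D(A)).\tag{3.24}$$
*In particular, $\xi$ is determined by $(\rho,u)$.*

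*(ii) If $(\rho,\xi,u)\in\mathcal S$ and $u\in L^\infty(Q)$, then $(\rho,\xi,u)=Z(u)$.*

*(iii) Let $u\in L^2(Q)$. If $\rho\in\mathbb W$ satisfies $u\rho\in L^2(Q)$ and solves (2.2) with $\zeta=0$ and $\rho(0)=\rho^0$, then $(\rho,\rho(T),u)\in\mathcal S$.*

*Proof.* (i) The identity holds for bounded drifts. It passes to strong limits in $\mathcal Y$ because $\varphi_x$ is bounded.

(ii) Let $u_k\in L^\infty(Q)$ converge to $u$ in $L^2(Q)$. If $\rho^0\in\mathbb V$, then $G(u)$ is bounded by (R). Applying (3.1) to $G(u_k)-G(u)$, with drift $u_k$ and $\zeta=(u_k-u)G(u)$, gives $G(u_k)\to G(u)$ in $L^2(Q)$. For general $\rho^0$, approximate it in $L^1(\mathcal G)$ and use (3.1) again. Thus $\rho=G(u)$, and (i) identifies $\xi$.

(iii) Let $u_k=\operatorname{Proj}_{[-k,k]}u$. Apply (3.1) to $\rho-G(u_k)$, with drift $u_k$ and $\zeta=(u-u_k)\rho$, which tends to zero in $L^2(Q)$. We get $Z(u_k)\to(\rho,\rho(T),u)$ in $\mathcal X$, and Theorem 3.1 applies. ∎

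## 4. Existence of optimal solutions and first-order optimality conditions

### 4.1. Existence without control bounds

**Theorem 4.1.** *Let $\rho^0,\rho^T\in L^2(\mathcal G)$, $\rho^d\in L^2(Q)$ and $\alpha_i>0$. Let $\mathcal U_{ad}\subset L^2(Q)$ be closed and convex, and assume that it contains a bounded function. Then (1.2) has a solution. Every minimizing sequence has a subsequence converging strongly in $\mathcal Y$ to a solution.*

*If $\mathcal U_{ad}=L^2(Q)$, then in addition*
$$\min_{\mathcal S}J=\inf_{u\in L^\infty(Q)}J(Z(u)).$$
*In this case, let $u_n$ be optimal under the constraint $|u|\le n$. Then $(Z(u_n))$ is precompact in $\mathcal Y$, and each of its cluster points solves the unconstrained problem.*

*Proof.* The set $\mathcal S_{ad}$ is nonempty, and it is weakly sequentially closed by Theorem 3.1. The cost $J$ is half the squared distance to $(\rho^d,\rho^T,0)$ in an equivalent Hilbert norm on $\mathcal Y$. A minimizing sequence therefore has a weakly convergent subsequence whose limit is a solution. The distances converge to that of the limit, so the convergence is strong.

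The formula for the minimum follows from Definition 1.1 and the continuity of $J$. It shows that $(Z(u_n))$ is a minimizing sequence. ∎

### 4.2. The adjoint equation and first-order necessary optimality conditions

We call $\bar z\in\mathcal S_{ad}$ a *local solution* if it minimizes $J$ on $\mathcal S_{ad}\cap\mathcal B$ for some closed ball $\mathcal B\subset\mathcal Y$ of positive radius centred at $\bar z$. No differentiable control-to-state map is available on $L^2(Q)$. We use instead an adapted penalization, in the spirit of [11].

**Theorem 4.2.** *In addition to the assumptions of Theorem 4.1 on the data, let $\rho^0\ge0$ and let $\rho^T$ be bounded above. Let*
$$\mathcal U_{ad}=\{u\in L^2(Q):u^{\min}\le u\le u^{\max}\},$$
*where $-\infty\le u^{\min}\le0\le u^{\max}\le\infty$ are measurable. Let $\bar z=(\bar\rho,\bar\xi,\bar u)$ be a local solution of (1.2).*

*Then there is $q\in L^\infty(0,T;L^2(\mathcal G))\cap L^2(0,T;\mathbb V)$, bounded below and with $q_t\in L^1(0,T;\mathbb V^\star)$, such that*
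$$-q_t+Aq+\bar uq_x=\bar\rho-\rho^d,\qquad q(T)=\bar\xi-\rho^T,\tag{4.1}$$
$$\bar u=\operatorname{Proj}_{[u^{\min},u^{\max}]}\big(\bar\rho\,q_x/\alpha\big)\quad\text{a.e. in }Q.\tag{4.2}$$
*Without constraints, (4.2) reads $\alpha\bar u=\bar\rho q_x$.*

*Proof.* **Step 1. Penalization.** Choose $v_k\in L^\infty(Q)$ with $Z(v_k)\in\mathcal B$ and $Z(v_k)\to\bar z$. Put $n_k=k+\|v_k\|_\infty$, and choose $\lambda_k\to\infty$ with $\lambda_k\operatorname{dist}(v_k,\mathcal U_{ad})^2\to0$. Let $(b_j)$ have dense span in $L^2(Q)$, with $\|b_j\|_\infty\le1$. Define
$$\Xi(z)=\frac12\|\rho-\bar\rho\|_2^2+\sum_j2^{-j}\Big(\iint(u-\bar u)b_j\Big)^2 .$$
By Proposition 3.6(i), $\bar z$ is the only zero of $\Xi$ in $\mathcal S$.

By weak-$\star$ compactness, there is a minimizer $u_k$ of
$$(J+\Xi)(Z(v))+\tfrac{\lambda_k}2\operatorname{dist}(v,\mathcal U_{ad})^2\quad\text{subject to }|v|\le n_k,\ Z(v)\in\mathcal B.$$
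Comparison with $v_k$ shows that the minimal values have upper limit at most $J(\bar z)$.

By Theorem 3.1, every weak cluster point $z$ of $(Z(u_k))$ lies in $\mathcal S_{ad}\cap\mathcal B$. It satisfies $J(z)+\Xi(z)\le J(\bar z)\le J(z)$. Hence $z=\bar z$ and $J(Z(u_k))\to J(\bar z)$. So $Z(u_k)\to\bar z$ strongly, and the ball constraint is inactive for large $k$.

**Step 2. The approximate optimality system.** Let $\rho_k=G(u_k)\ge0$. Let $q_k$ solve (2.3) with drift $u_k$ and data
$$f_k=2\rho_k-\bar\rho-\rho^d,\qquad g_k=\rho_k(T)-\rho^T .$$
By (2.5), the optimality condition for $u_k$ is $u_k=\Pi_k(\rho_k\partial_xq_k+\varepsilon_k)$, where
$$\Pi_k(s)=\operatorname{Proj}_{[-n_k,n_k]}\frac{s+\lambda_k\operatorname{Proj}_{[u^{\min},u^{\max}]}(s/\alpha)}{\alpha+\lambda_k},\qquad\varepsilon_k=-\sum_j2^{1-j}b_j\iint(u_k-\bar u)b_j .$$
We have $\|\varepsilon_k\|_\infty\to0$. The function $\Pi_k$ is nondecreasing and $1/\alpha$-Lipschitz, and $\Pi_k(0)=0$. Therefore $u_k':=\Pi_k(\rho_k\partial_xq_k)$ satisfies
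$$u_k'\,\partial_xq_k\ge0,\qquad\|u_k-u_k'\|_\infty\le C .$$

**Step 3. Passage to the limit.** The functions $g_k$ are bounded below uniformly in $k$. By (3.4), $q_k\ge-K$ for a constant $K$. Hence
$$-u_k(\partial_xq_k)q_k\le K|u_k'||\partial_xq_k|+C|\partial_xq_k||q_k| .$$
Test (2.3) with $q_k$ and apply the inequalities of Young and Gronwall. This bounds $q_k$ in $L^\infty(0,T;L^2(\mathcal G))\cap L^2(0,T;\mathbb V)$.

Along a subsequence, $q_k\rightharpoonup q$ in $L^2(0,T;\mathbb V)$, and $\partial_xq_k\to q_x$ a.e. by Lemma 3.4(ii). Since $u_k\to\bar u$ strongly, $u_k\partial_xq_k\rightharpoonup\bar uq_x$ in $L^1(Q)$. Passing to the limit in the weak form of (2.3) gives (4.1). Finally, $\Pi_k(s)\to\operatorname{Proj}_{[u^{\min},u^{\max}]}(s/\alpha)$ pointwise, and the $\Pi_k$ are uniformly Lipschitz. Taking a.e. limits along a further subsequence gives (4.2). ∎

## 5. Examples and sharpness

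Let $\rho^0\ne0$. The free state $G(0)$ is continuous for $t>0$ and does not vanish identically. After a change of sign if necessary, $G(0)\ge2c>0$ on a closed rectangle $\mathcal R$ inside some $Q_i$. All controls in this section vanish outside $\mathcal R$.

The first example shows that the estimate in $\mathbb W$ used in [10] is unavailable for our problem. A stronger form of concentration on the circle appears in [8, Theorem 2(i)].

**Example 5.1.** Let $(x_0,t_0)$ be an interior point of $\mathcal R$. Take a smooth $\chi\ge0$, supported inside $\mathcal R$ and equal to $1$ near this point. For $0<\varepsilon<1$ put
$$d=(x-x_0)^2+|t-t_0|+\varepsilon,\qquad F=\delta\chi\,(x-x_0)\,d^{-2/5},\qquad\rho=G(0)+F_x .$$
For a small fixed $\delta>0$ we have $\rho\ge c+\frac\delta5\chi d^{-2/5}$ on $\mathcal R$. Then $\rho=G(u)$ with $u=(F_t-DF_{xx})/\rho$, and $|u|\le Cd^{-1/2}$. As $\varepsilon\to0$, these controls stay bounded in $L^s(Q)$ for every $s<3$, whereas $|\rho(t_0)|_2\to\infty$.

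Let $J_s$ denote the cost $J$ with $u^2$ replaced by $|u|^s$. The next proof moves mass by narrow, fast pulses. It was suggested by the travelling pulses of [12].

**Theorem 5.2.** *(i) If $2\le s<\infty$, then $J_s$ attains its minimum on $\mathcal S$ for all $L^2$ data.*

*(ii) If $1\le s<2$ and $\rho^0\ne0$, there are $\rho^d\in\mathbb W$ and $\rho^T\in L^2(\mathcal G)$ such that $\inf_{u\in L^\infty(Q)}J_s(Z(u))=0$, while no distributional solution of (1.1) has zero cost.*

*Proof.* (i) The functional $J_s$ is convex, lower semicontinuous and coercive on $\mathcal Y$, and it is finite at $Z(0)$. Apply Theorem 3.1.

(ii) Write $\mathcal R=I\times I'$, and take $a<b$ in the interior of $I'$. Let $\tau(t)=\operatorname{Proj}_{[0,1]}\frac{t-a}{b-a}$. Let $\phi(x)\ge0$ be smooth, nonzero and supported inside $I$.

Let $\rho^d$ solve (2.2) with $u=0$, $\zeta=-\phi\tau'$ and initial value $\rho^0$. Put $\rho^T=\rho^d(T)$. By (R), $\rho^d\ge c$ on $\mathcal R$ if $\phi$ is small. Zero cost would require $u=0$ and $\rho=\rho^d$. This is impossible, because $\rho^d$ does not solve the heat equation.

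To show that the infimum is zero, fix an integer $d\ge2$ with $s(1+1/d)<2$. Let $\vartheta$ increase from $0$ to $1$, with $\vartheta'(v)$ proportional to $(1-v^2)_+^d$. Then $|\vartheta''|\le C(\vartheta')^{1-1/d}$. For $n\in\mathbb N$ and $\varepsilon>0$ small depending on $n$, put $t_j=a+j(b-a)/n$ and
$$\tau_n(x,t)=\frac1n\sum_{j=1}^n\vartheta\Big(\frac{t-\varepsilon x-t_j}{\varepsilon^2}\Big),\qquad F=\phi\,(\tau_n-\tau).$$
Then $|\tau_n-\tau|\le2/n$, and $F$ is supported inside $\mathcal R$. Define
$$\rho=\rho^d-F_x=\rho^d-\phi'(\tau_n-\tau)+\varpi,\qquad\varpi=\varepsilon\phi\,\partial_t\tau_n\ge0 .$$
For large $n$ we have $\rho\ge c/2+\varpi$ on $\mathcal R$. Direct substitution shows that $\rho=G(u)$ for the bounded control defined on $\mathcal R$ by
$$u\rho=DF_{xx}-\phi\,\partial_t\tau_n=D\big(\phi''(\tau_n-\tau)-2\varepsilon\phi'\partial_t\tau_n+\varepsilon^2\phi\,\partial_t^2\tau_n\big)-\phi\,\partial_t\tau_n .$$

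The set $\{\partial_t\tau_n\ne0\}\cap\mathcal R$ consists of $n$ disjoint strips of total measure at most $Cn\varepsilon^2$. Outside the strips, $|u|\le C/n$. On them,
$$\phi\,\partial_t\tau_n=\frac\varpi\varepsilon,\qquad\varepsilon\,\partial_t\tau_n\le\frac C{n\varepsilon},\qquad\varepsilon^2\phi\,|\partial_t^2\tau_n|\le C\varepsilon^{-1-1/d}\varpi^{1-1/d},$$
so $|u|\le C\varepsilon^{-1-1/d}$ there. Consequently
$$\iint|u|^s\le Cn^{-s}+Cn\,\varepsilon^{2-s(1+1/d)},\qquad\|\rho-\rho^d\|_2^2\le\frac Cn,\qquad\rho(T)=\rho^T .$$
Let $\varepsilon\to0$ and then $n\to\infty$. ∎

## 6. Conclusion

The quadratic tracking problem of [10] has an optimal generalized solution without any bound on the drift. As the bounds $|u|\le n$ are released, the constrained optimal controls converge strongly along subsequences to an unconstrained one. No smaller exponent in the control cost guarantees existence for all targets. The optimality system of [10] persists under the sign and boundedness assumptions of Theorem 4.2.

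Three questions are not settled here. We do not know whether unconstrained optimal controls are bounded for smooth data. We do not know whether an unbounded optimal control determines its state uniquely. Nor do we know whether every $L^2$ solution of (3.24) belongs to $\mathcal S$.
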